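# Muon Beyond the Square-Root Barrier: Acceleration from Momentum, Noise, and Matrix Layout

Claude

*Autonomous unpublished manuscript*

## Abstract

On a least-squares problem with condition number $\kappa$, normalized momentum and every other gradient-span method need order $\sqrt\kappa$ steps in the worst case. We prove that stochastic Muon needs only $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ steps to reach relative error $\varepsilon$. The result holds for Hessian-aligned Gaussian noise on layers with $\widetilde\Omega(\kappa)$ times more outputs than inputs, for every spectrum and every initialization. The algorithm uses one constant momentum coefficient, a learning-rate warm-up followed by geometric decay, and a growing batch. Its averaged iterate attains the optimal statistical error up to a constant. We also show that the gain depends on the matrix layout: after a random isometric re-representation of the same shape, every first-order algorithm needs order $\sqrt\kappa$ steps. The proof shows that the Gram matrix of the momentum buffer stays comparable to the Hessian throughout training. Its main ingredient is a conserved energy for the correlations that the polar map creates between eigendirections.

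## 1 Introduction

Muon orthogonalizes a momentum matrix before each update (Jordan et al., 2024), and it remains data-efficient at large batch sizes (Shah et al., 2025). Its update depends on how the parameters are arranged as a matrix. Chang et al. (2026) studied this dependence through a family of representations, which runs from the native layout to a single row. At the single-row endpoint, Muon is normalized SGD with momentum (nSGDM). Their theory ranks representations by one step in a limit where the Hessian is a multiple of the identity. This leaves the central question open: **can the matrix layout give stochastic Muon a convergence rate that no tuning of normalized momentum can reach, at no cost in samples?**

Two mechanisms each take a square root of the condition number. Heavy-ball momentum is one (Polyak, 1964). The other is the polar map of a noise-dominated gradient, which acts on average like the preconditioner $H^{-1/2}$ (Paquette et al., 2026). Either mechanism alone gives $\sqrt\kappa$ steps, which accelerated gradient descent already achieves.

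With a fixed preconditioner the two square roots would compose. Muon has no fixed preconditioner, because the same buffer both whitens the gradient and carries the velocity. Under acceleration, the feedback from the weights into this buffer is as large as the noise. Stiff directions oscillate about $\kappa^{1/4}$ times before they are damped, and the polar map couples all of them. A small resonant error could therefore destroy the whitening. We prove that on tall layers it does not.

The paper has three contributions. *(i)* **A fourth-root rate at optimal sample cost.** Stochastic Muon converges in $\widetilde O(\kappa^{1/4})$ steps. In multi-output regression it reaches excess risk $\varepsilon$ with $O(\sigma^2mn/\varepsilon)$ samples, plus a term polylogarithmic in $1/\varepsilon$. *(ii)* **A separation between representations.** The vector endpoint needs $\Omega(\sqrt\kappa)$ steps, and so does a random representation of the native shape. *(iii)* **Stability of self-whitening.** The linearized Gram dynamics contract for every pair of eigenvalues, without any spectral gap.

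## 2 Muon on Noisy Least Squares

### 2.1 Objective, Noise, and Representations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{Orth}(M)=UV^\top$. A *representation* is a linear Frobenius isometry $T$ from $\mathbb R^{m\times n}$ onto a space of matrices. Muon under $T$ moves along $T^{-1}\operatorname{Orth}(T(M))$. The native representation is the identity.

The objective is the excess risk of a linear layer with input covariance $H\in\mathbb R^{n\times n}$:
$$
f(W)=\tfrac12\|(W-W_\star)H^{1/2}\|_F^2,\qquad W\in\mathbb R^{m\times n}.
$$
For iterates $W_t$, put $X_t=(W_t-W_\star)H^{1/2}$, so that $\nabla f(W_t)=X_tH^{1/2}$. Throughout, $c$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large one chosen after $c$.

**Assumption 2.1.** The eigenvalues of $H$ lie in $[1/\kappa,1]$, and $\|X_0\|\le R$ for some $R>0$.

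**Assumption 2.2.** The stochastic gradient at noise level $s_t$ is
$$
\widehat G_t=(X_t+s_t\Xi_t+E_t)H^{1/2}.
$$
Here $\Xi_t$ has independent $\mathcal N(0,1/m)$ entries and is independent of the past. The residual $E_t$ may depend on the past and on $\Xi_t$, and satisfies $\|E_t\|\le(\|X_t\|+s_t)/(C_0\kappa)$.

With $E_t=0$ and $s_t^2=\sigma^2m/B_t$, this is the noisy quadratic model of Zhang et al. (2019) at batch size $B_t$. The residual allows us to treat actual minibatches as well.

### 2.2 Warm-Up and Decay

Set
$$
\gamma=c^2\kappa^{-1/4},\qquad \beta=1-\gamma,\qquad \rho=c\gamma,\qquad t_{\mathrm w}=\lceil\rho^{-1}\log(c/\gamma)\rceil,
$$
$$
\bar\omega_t=c^2e^{-\rho(t_{\mathrm w}-t)_+},\qquad \nu_t=C_0\kappa R\,e^{-\rho(t-t_{\mathrm w})_+}.
$$
The learning rates and noise levels are
$$
\eta_t=\frac{\bar\omega_t^2\nu_t}{\gamma},\qquad s_0=\frac{\nu_0}{\gamma},\qquad s_t=\frac{\sqrt{1-\beta^2}\,\nu_t}{\gamma}\quad(t\ge1). \tag{1}
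$$
The learning rate rises until step $t_{\mathrm w}$ and then decays geometrically. The batch size $B_t\propto s_t^{-2}$ never decreases. The schedule uses only $\kappa$ and $R$.

**Algorithm 1 (Muon with weight averaging).** Set $M_{-1}=0$ and $\overline W_{-1}=W_0$. For $t=0,1,\dots$:

1. $M_t=\beta M_{t-1}+(1-\beta)\widehat G_t$.
2. $W_{t+1}=W_t-\eta_t\operatorname{Orth}(M_t)$.
3. $\overline W_t=\beta\overline W_{t-1}+(1-\beta)W_t$.

The average is used only for output.

## 3 Acceleration and Its Dependence on the Representation

### 3.1 A Fourth-Root Rate in the Native Layout

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Fix $K\ge1$ and $\delta\in(0,1)$, put $\ell=\log(4n\kappa K/\delta)$, and suppose $m\ge C_0\kappa n\ell^3$. With probability at least $1-\delta$, Algorithm 1 with schedule (1) satisfies, for all $t\le K$,*
$$
\tfrac12\nu_t^2H\preceq M_t^\top M_t\preceq2\nu_t^2H,\qquad f(\overline W_t)\le C_0n\nu_t^2,\qquad f(W_t)\le C_0\sqrt\kappa\,n\nu_t^2 .
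$$
*In particular, for $0<\varepsilon\le nR^2$, a horizon*
$$
K=O\!\left(\kappa^{1/4}\log\frac{2\kappa nR^2}{\varepsilon}\right) \tag{2}
$$
*suffices for $f(\overline W_K)\le\varepsilon$. A horizon of the same order suffices for $f(W_K)\le\varepsilon$.*

The proof is in Appendix E.

**Remark 3.1.** No alignment between $W_0-W_\star$ and $H$ is assumed. If $H$ is singular, the gradients and updates vanish on its kernel. The theorem then holds with $n$ replaced by the rank and $\kappa$ taken over the nonzero eigenvalues. Thus square layers with low-rank inputs are covered.

**Corollary 3.2.** *Let samples be $(x,W_\star x+\sigma\xi)$ with independent $x\sim\mathcal N(0,H)$ and $\xi\sim\mathcal N(0,I_m)$. Let Assumption 2.1 hold, let $0<\varepsilon\le nR^2$, and let $K$ be the first step with $C_0n\nu_K^2\le\varepsilon$. Suppose $m\ge C_0\kappa n\ell^3$. Run Algorithm 1 on the squared loss with fresh minibatches of size*
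$$
B_t=\lceil\max\{\sigma^2m/s_t^2,\ B_{\min}\}\rceil,\qquad B_{\min}=C_1\kappa^2(n+\ell),
$$
*where $C_1$ is a large absolute constant. At the early steps where $\sigma^2m/s_t^2<B_{\min}$, add independent Gaussian noise to the labels so that their noise variance is $B_ts_t^2/m$. Then $f(\overline W_K)\le\varepsilon$ with probability at least $1-2\delta$. The number of steps satisfies (2), and the number of samples is*
$$
O\big(\sigma^2mn/\varepsilon+KB_{\min}\big).
$$

The proof is in Appendix F.

**Remark 3.2.** The term $\sigma^2mn/\varepsilon$ is the classical minimax sample complexity for $mn$ regression parameters as $\varepsilon\to0$. In the noisy quadratic model it is the only term.

### 3.2 A Square-Root Barrier for Other Representations

A *span method* chooses each query and its output in the linear span of the gradients seen so far. Started at zero, SGD, Nesterov's method and nSGDM are span methods under any schedules and any averaging.

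**Theorem 3.3.** *Let $1\le K\le\sqrt\kappa/3$, $n\ge K+1$ and $m\ge4K+4$. There are $H$ with spectrum in $[1/\kappa,1]$ and $W_\star\neq0$ with the following property. Use the oracle of Assumption 2.2 with $E_t=0$ and arbitrary, adaptively chosen levels $s_t\ge0$. The output $\widehat W$ after $K$ queries satisfies*
$$
\mathbb E f(\widehat W)\ge f(0)/5
$$
*in each of these cases:*

1. *The algorithm is a span method.*
2. *The map $T:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ is a Haar-random isometry. The algorithm is arbitrary but works in represented coordinates: it chooses $T(W_t)$ and $T(\widehat W)$, and sees only $T(\widehat G_t)$. This includes Muon under $T$ started at zero.*
3. *The algorithm is native Muon started at zero, with $s_t=0$ and any momentum and learning rates.*

The proof is in Appendix G.

**Remark 3.3.** On a sufficiently tall layer, Theorems 3.1 and 3.3 apply to the same instance. Native Muon solves it in $\widetilde O(\kappa^{1/4})$ steps. Scrambling the layout, flattening it to one row, or removing the noise each raises this to $\Omega(\sqrt\kappa)$. In particular, the shape of a representation does not determine its rate.

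**Remark 3.4.** Some non-native layouts are fast too. Concatenating $k$ consecutive rows, where $k$ divides $m$, gives the same Gaussian model with shape $(m/k)\times(kn)$ and covariance $I_k\otimes H$. Theorem 3.1 applies as long as this matrix is tall enough.

### 3.3 Why the Buffer Stays Whitened

Rotate the inputs so that $\Gamma=H^{1/2}=\operatorname{diag}(g_1,\dots,g_n)$, with $g_j\in[\kappa^{-1/2},1]$. Put $Z_t=M_t\Gamma^{-1}$, $Y_t=\gamma X_t$ and $\Omega_t=\bar\omega_t\Gamma^{1/2}$. The iteration becomes
$$
Z_t=\beta Z_{t-1}+Y_t+\gamma(s_t\Xi_t+E_t),\qquad Y_{t+1}=Y_t-\nu_t\operatorname{Orth}(Z_t\Gamma)\,\Omega_t^2 . \tag{3}
$$
If $Z_t^\top Z_t=\nu_t^2I$, then $\operatorname{Orth}(Z_t\Gamma)=Z_t/\nu_t$. Each column is then a heavy-ball oscillator with frequency $\bar\omega_t\sqrt{g_j}$. These frequencies differ by a factor of at most $\kappa^{1/4}$, which explains the rate.

It remains to control the Gram matrix. Let $S_t=\nu_t^{-1}[Z_t,\ Y_t\Omega_t^{-1}]$ and $\Sigma_t=S_t^\top S_t$. For a symmetric $\Sigma$ with positive definite upper-left block $A$, define $F(A)=\Gamma(\Gamma A\Gamma)^{-1/2}$ and
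$$
U_t(\Sigma)=\frac{\nu_t}{\nu_{t+1}}\begin{pmatrix}I&-F(A)\Omega_t\\0&I\end{pmatrix}\begin{pmatrix}\beta I&0\\ \Omega_t&\Omega_t\Omega_{t+1}^{-1}\end{pmatrix}.
$$
Whenever $Z_t$ has full column rank, (3) reads
$$
S_{t+1}=S_tU_t(\Sigma_t)+\big[\sqrt{1-\beta^2}\,\Xi_{t+1}+\gamma E_{t+1}/\nu_{t+1},\ 0\big]. \tag{4}
$$
Dropping $E_{t+1}$ and averaging over $\Xi_{t+1}$ gives the deterministic map
$$
\mathcal G_t(\Sigma)=U_t(\Sigma)^\top\Sigma\,U_t(\Sigma)+\operatorname{diag}\big((1-\beta^2)I,\,0\big).
$$
The *reference trajectory* is $\Sigma^\circ_0=\operatorname{diag}(I,0)$ and $\Sigma^\circ_{t+1}=\mathcal G_t(\Sigma^\circ_t)$.

**Proposition 3.4.** *The four blocks of $\Sigma^\circ_t$ are diagonal with entries $O(1)$, and the upper-left block is $I+O(\sqrt c)$. The derivative of $\mathcal G_{t-1}\circ\dots\circ\mathcal G_s$ at $\Sigma^\circ_s$ acts on the $(i,j)$ entries of the four blocks through a $4\times4$ matrix $\Phi_{t,s}(g_i,g_j)$. Uniformly over $g,g'\in[\kappa^{-1/2},1]$ and $t\ge s\ge0$,*
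$$
\|\Phi_{t,s}(g,g')\|\lesssim e^{-\rho(t-s)/2}.
$$

Appendices B–D prove this proposition. The polar map changes each pair system at leading order, so its effect cannot be treated as a small error. However, in suitable coordinates the four variables interact along a path, and the undamped system conserves a sum of squares.

## 4 Discussion

A single momentum buffer can estimate curvature and accelerate at the same time. At a fixed, large sample budget, this reduces the number of sequential steps from $\sqrt\kappa$ to $\kappa^{1/4}$, up to logarithms. Equivalently, the batch can be about $\kappa^{1/4}$ times larger without loss of statistical efficiency.

The results also identify what the layout contributes in this model. Its rows carry independent noise with a common covariance, and the Gram matrix of the buffer estimates that covariance. A reshape that keeps enough such rows keeps the gain. A generic isometry of the same shape removes it for every algorithm.

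## 5 Limitations

The upper bound needs $m\gtrsim\kappa n\ell^3$. We do not prove acceleration for square layers with full-rank inputs. The loss is quadratic with curvature on one side, the polar factor is exact, and the constants are not optimized. The noise must dominate the initial error, which is why Corollary 3.2 may add label noise early on.

We do not claim that $\kappa^{1/4}$ is the best rate available to Muon. The lower bound covers exact gradients and Gaussian noise, but not the sample-level minibatches of Corollary 3.2. We ran no experiments.

## References

- D. Chang, Q. Shi, L. Zhang, D. He, Y. Ma, G. Yuan, Y. Liu. Muse: Representation geometry of Muon beyond normalized momentum. arXiv:2607.14536, 2026.
- X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
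- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
- A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
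- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- I. Shah et al. Practical efficiency of Muon for pretraining. arXiv:2505.02222, 2025.
- H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 2009.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. NeurIPS, 2019.

# Appendix

## A Related Work

▶ **Noise as a preconditioner.** The closest work is Paquette et al. (2026). They derive square-root preconditioning for large-batch Muon on matrix least squares and note that its effect is comparable to optimal momentum. In their risk recursion, momentum enters through an effective batch size and the noise it injects. Their limit theorem uses a fixed momentum coefficient, a ridge and a finite horizon, and it allows square layers. Chen et al. (2026) show that isotropic noise gives no first-order preconditioning, and predict a square-root law for structured noise. The whitening mechanism is due to these works. What we add is that it survives heavy-ball acceleration, so that the two gains multiply.

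▶ **Other separations for Muon.** Ma et al. (2026) prove condition-number-free rates for full-batch, momentum-free Muon on two problems whose dynamics decouple into scalar sequences. Davis and Drusvyatskiy (2025) compare one-step guarantees. Gonon et al. (2026) show that such comparisons need not predict entire runs. Tao et al. (2026) separate Muon from SGD in worst-case nuclear-norm stationarity. The representation framework is that of Chang et al. (2026).

▶ **Momentum and batch size.** Jain et al. (2018) accelerate SGD for regression at the optimal statistical rate. Zhang et al. (2019) study how momentum and a fixed preconditioner extend the useful range of batch sizes. In our setting the optimizer is never given a preconditioner.

▶ **Tools.** The cross term in Lemma B.1 is the standard device of hypocoercivity (Villani, 2009). Half-step variables and adiabatic invariants come from geometric integration (Hairer et al., 2006). The lower bound combines the Chebyshev argument of Nemirovski and Yudin (1983) with a reduction to random Krylov spaces in the spirit of Chewi et al. (2023).

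## B A Dissipation Lemma

In Appendices B–D, implied constants are absolute and independent of $c$, and $c$ is chosen small at the end. We write $\Delta u_t=u_{t+1}-u_t$. All frequencies satisfy $\omega\le c^2$, so $\gamma\omega\le c\rho$ and $\gamma^2\le c\rho$.

**Lemma B.1.** *Let $0<\omega_t\le c^2$ with $|\Delta\log\omega_t|\le\rho$, and put $\hat\omega_t=\min(\omega_t,\gamma)$. Let $v_t=(x_t,y_t)$, with $x_t$ in $\mathbb R^2$ or $\mathbb R^3$ and $y_t\in\mathbb R$, satisfy*
$$
v_{t+1}=\big(Q_t-\operatorname{diag}(D_t,\rho_t)+P_t\big)v_t+(f^x_t,f^y_t).
$$
*Assume the following.*

- *(a) $Q_t$ is orthogonal and $\|Q_t-I\|\lesssim\omega_t$. Its entry from $y$ to the first coordinate of $x$ is $\gtrsim\omega_t$.*
- *(b) $\|D_t\|\lesssim\gamma$, $x^\top D_tx\ge\gamma|x|^2/2$, and $|\rho_t|\le2\rho$. At each step, $\rho_t\ge\rho$ or $\omega_t\ge\gamma$.*
- *(c) The entries of $P_t$ linking $x$ and $y$ are $O(c\rho+c^{1/4}\hat\omega_t)$. Its other entries are $O(c\rho)$.*

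*Then there are quadratic forms with $\frac12|v|^2\le V_t(v)\le2|v|^2$ and*
$$
V_{t+1}(v_{t+1})\le(1-\rho)V_t(v_t)+O\big(|f^x_t|^2/\gamma+|f^y_t|^2/\rho\big).
$$

*Proof.* Let $p$ be the first coordinate of $x$. Put $\lambda=\hat\omega^2/\gamma$ and $\psi=\min(\omega/\gamma,\gamma/\omega)$. Define $V_t(v)=|v|^2-\zeta\psi_t\,py$ for a small absolute $\zeta\le1/4$. Primes denote time $t+1$.

First omit the forcing. By (a)–(c),
$$
|v'|^2-|v|^2\le-\gamma|x|^2-2\rho_ty^2+O\big(c^{1/4}\hat\omega|x||y|+c\rho|v|^2\big).
$$
Moreover,
$$
p'-p=Q_{py}\,y+O\big((\omega+\gamma)|x|+(c^{1/4}\omega+c\rho)|y|\big),\qquad y'-y=O\big((\omega+c\rho)|x|+(\omega+\rho)|y|\big).
$$
Hence, for an absolute $c_1>0$,
$$
p'y'-py\ge c_1\omega y^2-O\big((\omega+\gamma)|x||y|+\omega|x|^2+c\rho|v|^2\big).
$$
We have $\psi\omega=\lambda\le\gamma$, $\psi(\omega+\gamma)\le2\hat\omega=2\sqrt{\gamma\lambda}$, and $\psi'=\psi(1+O(\rho))$. Young's inequality therefore gives
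$$
\psi'p'y'-\psi py\ge\tfrac12c_1\lambda y^2-O\big(\gamma|x|^2+c\rho|v|^2\big).
$$
Choose $\zeta$ small and then $c$ small. By (b), either $\rho_t\ge\rho$ or $\lambda=\gamma=\rho/c$. In both cases, for an absolute $c_2>0$,
$$
V_{t+1}(v')-V_t(v)\le-c_2(\gamma|x|^2+\lambda y^2)-\tfrac32\rho|v|^2 .
$$
The forcing adds at most a constant times
$$
\big(|x|+\sqrt{\lambda/\gamma}\,|y|+c\rho|y|\big)|f^x|+|v||f^y|+|f^x|^2+|f^y|^2 .
$$
Apply Young's inequality again and use $V_t(v)\le\frac98|v|^2$. ∎

## C The Reference Trajectory

For diagonal $A$ we have $F(A)=A^{-1/2}$. Thus $\Sigma^\circ_t$ has diagonal blocks, and its $j$-th entries depend only on $g_j$. Fix any $g\in[\kappa^{-1/2},1]$, and put
$$
\omega_t=\bar\omega_t\sqrt g,\qquad k_t=\gamma\eta_tg=\omega_t^2\nu_t.
$$
Note that $\omega_0\le c\gamma$, and $\omega_t\ge\gamma$ for $t\ge t_{\mathrm w}$.

The reference entries form the Gram matrix of $z_t/\nu_t$ and $y_t/(\omega_t\nu_t)$, where
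$$
z_t=\beta z_{t-1}+y_t+\xi_t,\qquad y_{t+1}=y_t-k_tz_t/|z_t|,\qquad z_{-1}=y_0=0.
$$
Here the $\xi_t$ are mutually orthogonal vectors in a Hilbert space, with $|\xi_0|=\nu_0$ and $|\xi_t|^2=(1-\beta^2)\nu_t^2$ for $t\ge1$. Define
$$
r_t=|z_t|,\quad a_t=r_t^2,\quad w_t^2=k_t/r_t,\quad \pi_t=k_tr_t,\quad \mu_t=\tfrac12\langle z_t,y_t+y_{t+1}\rangle,\quad d_t=|y_{t+1}|^2 .
$$
Then $\langle z_t,y_t\rangle=\mu_t+\pi_t/2$ and $\langle z_t,y_{t+1}\rangle=\mu_t-\pi_t/2$. Expanding inner products gives
$$
\begin{aligned}
a_{t+1}&=\beta^2a_t+2\beta(\mu_t-\pi_t/2)+d_t+(1-\beta^2)\nu_{t+1}^2,\\
\mu_{t+1}&=\beta\mu_t+d_t-(\pi_{t+1}+\beta\pi_t)/2,\\
d_t&=d_{t-1}-2w_t^2\mu_t,
\end{aligned}\tag{5}
$$
with $a_0=\nu_0^2$, $\mu_0=-\pi_0/2$ and $d_{-1}=0$.

**Lemma C.1.** *For all $t$,*
$$
|r_t/\nu_t-1|\lesssim\sqrt c,\quad |\Delta\log r_t|\lesssim\sqrt c\,\gamma,\quad |\mu_t|\lesssim\sqrt c\,\gamma\nu_t^2,\quad |d_t-\pi_t|\lesssim\sqrt c\,\gamma\omega_t\nu_t^2, \tag{6}
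$$
$$
d_t\lesssim\omega_t^2\nu_t^2,\qquad |\mu_t|\lesssim c^{1/4}\min(\omega_t,\gamma)\,\nu_t^2. \tag{7}
$$

*Proof.* **Step 1: Coordinates.** Let $\tau_t=\Delta\log k_t$, which is $2\rho$ for $t<t_{\mathrm w}$ and $-\rho$ afterwards. Suppressing the index $t$, set
$$
A=a-\nu^2,\qquad e=d+w^2\mu-\tfrac{1+\beta}2\pi,\qquad q=(3-\tfrac{w^2}2)\mu-\gamma A+a(\tau+\tfrac{\gamma w^2}4),
$$
$$
u_1=\frac{w^2}{1-w^2/4},\qquad u_2=\frac{3-w^2/2}{1-w^2/2},\qquad v=\frac1{\nu^2}\left(\sqrt{\frac{u_1}{u_2}}\,\frac q{\gamma\omega},\ \frac A{\sqrt6},\ \frac e{\gamma\omega}\right).
$$
Since $\omega_0\le c\gamma$, we have $|v_0|\lesssim c$. We prove $|v_t|\lesssim\sqrt c$ by induction, using only the hypothesis $|v_s|\le c^{1/4}$ for $s\le t$.

**Step 2: One update.** By homogeneity, take $\nu_t=1$. The hypothesis gives $|A|\lesssim c^{1/4}$, $|\mu|\lesssim c^{1/4}\gamma$ and $|e|\le\gamma\omega$. Hence $d=\pi+O(\gamma\omega)$, and (5) gives $\Delta a=O(\gamma)$. Since $\pi=k\sqrt a=w^2a$,
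$$
\Delta\pi=w^2(a\tau+\Delta a/2)+O(\gamma^2\omega^2).
$$
Rearranging (5) gives the exact identities
$$
\begin{aligned}
\Delta\mu&=-\gamma\mu+e-w^2\mu-\Delta\pi/2,\\
\Delta e&=-w_t^2\mu_t-w_{t+1}^2\mu_{t+1}-\tfrac{1+\beta}2\Delta\pi,\\
\Delta a&=-(1-\beta^2)(a-\nu_{t+1}^2)+\beta\mu_t+\mu_{t+1}+(\gamma\pi+\Delta\pi)/2 .
\end{aligned}
$$
In particular $\Delta\mu=O(\gamma\omega+\gamma^2)$. Let a bar denote the average of the values at $t$ and $t+1$. Substituting the formula for $\Delta\pi$ yields
$$
\begin{aligned}
(1-w^2/4)\Delta a&=2\bar\mu-2\gamma A+w^2a(\gamma+\tau)/2+O(\gamma^2),\\
\Delta e&=-u_1\big[(3-w^2/2)\bar\mu-\gamma A+a(\tau+\gamma w^2/4)\big]+O(\gamma^2\omega^2),\\
(1-w^2/2)\Delta\mu&=-\gamma\mu+\bar e+O(\gamma^2\omega^2).
\end{aligned}
$$
Suppose $\tau_{t+1}=\tau_t$. Then $\Delta q=(3-w^2/2)\Delta\mu-\gamma\Delta a+O(c\gamma^2)$. Also $\mu=(q+\gamma A)/3+O(c\gamma)$. Therefore
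$$
\begin{aligned}
\Delta q&=u_2\bar e-\tfrac53\gamma q+\tfrac13\gamma^2A+O(c\gamma^2),\\
\Delta A&=\tfrac23q-\tfrac43\gamma A+O(c\gamma),\\
\Delta e&=-u_1\bar q+O(\gamma^2\omega^2).
\end{aligned}\tag{8}
$$

**Step 3: Dissipation.** The system $\Delta q=u_2\bar e$, $\Delta e=-u_1\bar q$ conserves $u_1q^2+u_2e^2$. In the coordinates $v$, it is a rotation through an angle comparable to $\omega$. The scale factors of the first two coordinates change by a relative $O(c^{1/4}\gamma)$ in one step. The scale factor of the last is multiplied by $e^{-\rho}$ during warm-up and by $e^{2\rho}$ afterwards.

Thus (8) has the form of Lemma B.1, with $\rho_t=\rho$ during warm-up, $\rho_t=-2\rho$ afterwards, and
$$
D_t=\frac\gamma3\begin{pmatrix}5&-\sqrt2\\-\sqrt2&4\end{pmatrix}+O(c^{1/4}\gamma),\qquad f^x=O(c\gamma),\qquad f^y=O(c\rho).
$$
The leading term of $D_t$ has eigenvalues $\gamma$ and $2\gamma$. At the single step where $\tau$ changes, $v$ receives an additional $O(c)$. The lemma gives
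$$
|v_{t+1}|^2\lesssim c^2+\frac{(c\gamma)^2}{\gamma\rho}+\frac{(c\rho)^2}{\rho^2}\lesssim c .
$$
This closes the induction. The definitions and the formula for $\Delta a$ now give (6).

**Step 4: Low frequencies.** After warm-up, $\omega\ge\gamma$, so (7) follows from (6). During warm-up, take $\nu=1$; here $\omega_t$ is increasing. Since $d\ge0$, the second line of (5) gives $\mu_t\ge-O(\omega_t^2/\gamma)$. Summing the third line gives $d_t\lesssim\omega_t^4/(\gamma\rho)$.

This proves $d\lesssim\omega^2$ when $\omega\le\sqrt c\,\gamma$, and (6) proves it otherwise. The second line of (5) then gives $|\mu|\lesssim\omega^2/\gamma$. The geometric mean of this bound and $|\mu|\lesssim\sqrt c\,\gamma$ is $c^{1/4}\omega$. ∎

The radius $r_t$ may have a small component that oscillates rapidly in $t$ and $g$. The next lemma removes it. Write $\partial=g\,\partial/\partial g$.

**Lemma C.2.** *There are smooth functions $h_t(g)$ such that*
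$$
|h_t|+|\partial h_t|\lesssim c,\qquad |\Delta\partial h_t|\lesssim c\gamma,\qquad |\log(r_t/\nu_t)-h_t|\lesssim\sqrt c\,\gamma/\omega_t .
$$

*Proof.* Let $J_t=a_td_t-(\mu_t-\pi_t/2)^2$ be the Gram determinant of $z_t$ and $y_{t+1}$. A Gram determinant is unchanged when a multiple of one vector is added to the other. Hence
$$
J_{t+1}=\beta^2J_t+(1-\beta^2)\nu_{t+1}^2d_t. \tag{9}
$$
For $|L|\le1$, let $\phi(L,\omega)$ be the positive root of $\phi^3-\omega^2\phi^2/4=e^L$. It is smooth in $(L,\omega^2)$ and equals $e^{L/3}$ at $\omega=0$. Define
$$
\Psi_t(L,g)=-\Delta\log(k_t\nu_t^3)+\log\Big(\beta^2+(1-\beta^2)\frac{\nu_{t+1}^2}{\nu_t^2}\,\phi(L,\omega_t)\,e^{-L}\Big).
$$
The first term is $O(\rho)$ and does not depend on $g$. For $|L|\le1$ we therefore have $\partial\Psi_t/\partial L\asymp-\gamma$. Also $|\Psi_t(0,g)|\lesssim c\gamma$ and $|g\,\partial\Psi_t/\partial g|\lesssim c\gamma$.

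Let $L^*_0=0$ and $\Delta L^*_t=\Psi_t(L_t^*,g)$. This recursion and its derivative in $g$ both contract at a rate comparable to $\gamma$. Thus
$$
|L^*_t|+|\partial L^*_t|\lesssim c,\qquad |\Delta L^*_t|+|\Delta\partial L^*_t|\lesssim c\gamma.
$$
The function $h_t=\log\phi(L_t^*,\omega_t)$ satisfies the first two claims. The third follows from (6) while $\omega_t<\gamma$.

Once $\omega_t\ge\gamma$, put $L_t=\log(J_t/(k_t\nu_t^3))$. By (6),
$$
J_t/k_t=r_t^3-k_tr_t^2/4+O(\sqrt c\,\gamma\nu_t^3/\omega_t).
$$
So $|L_t|\lesssim\sqrt c$, and both $r_t/\nu_t$ and $d_t/(k_t\nu_t)$ equal $\phi(L_t,\omega_t)+O(\sqrt c\,\gamma/\omega_t)$. By (9),
$$
\Delta L_t=\Psi_t(L_t,g)+O(\sqrt c\,\gamma^2/\omega_t).
$$
At the first such time, $\omega_t\asymp\gamma$ and $|L_t-L_t^*|\lesssim\sqrt c$. The difference then contracts at a rate comparable to $\gamma$, while $\omega_t$ changes at rate at most $c\gamma$. Hence $|L_t-L_t^*|\lesssim\sqrt c\,\gamma/\omega_t$, which proves the third claim. ∎

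## D Proof of Proposition 3.4

Lemma C.1 gives the claims about $\Sigma^\circ_t$. Fix indices $i,j$, possibly equal. Subscripts $i,j$ denote the quantities of Appendix C at $g_i,g_j$. Put
$$
\omega=\max(\omega_i,\omega_j),\qquad w=(w_i^2+w_j^2)^{1/2}\asymp\omega,\qquad \theta_i=\frac{g_ir_i}{g_ir_i+g_jr_j},\qquad\theta_j=1-\theta_i .
$$

**Step 1: Linearization.** Let $z_i,o_i,\hat y_i$ be the $i$-th columns of $Z_t$, $\operatorname{Orth}(Z_t\Gamma)$ and $(Y_t+Y_{t+1})/2$. Their inner products are functions of the Gram matrix. Write $\mathrm d$ for the differential at the reference, and in this appendix set
$$
a=\mathrm d\langle z_i,z_j\rangle,\quad b_1=\frac{\mathrm d\langle\hat y_i,z_j\rangle}{w_i},\quad b_2=\frac{\mathrm d\langle z_i,\hat y_j\rangle}{w_j},\quad e=\frac{\mathrm d\langle\hat y_i,\hat y_j\rangle}{w_iw_j}.
$$
We have $\operatorname{Orth}(Z\Gamma)=ZF(Z^\top Z)$. The divided difference of the inverse square root gives $\mathrm dF_{ji}=-\theta_ja/(r_ir_j^2)$. Therefore
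$$
\mathrm d\langle o_i,z_j\rangle=\frac{\theta_ia}{r_i},\qquad \mathrm d\langle o_i,\hat y_j\rangle=\frac{w_jb_2}{r_i}-\frac{\theta_j\mu_ja}{r_ir_j^2},\qquad \mathrm d\langle o_i,o_j\rangle=0 .
$$
Use the superscripts $-$ and $+$ when $\hat y$ is replaced by the columns of $Y_t$ and $Y_{t+1}$. Since $y_i^\pm=\hat y_i\mp k_io_i/2$,
$$
b_1^\pm=b_1\mp\tfrac12w_i\theta_ia,\qquad b_2^\pm=b_2\mp\tfrac12w_j\theta_ja,\qquad e^\pm=e\mp\tfrac12(w_jb_1+w_ib_2-\epsilon a), \tag{10}
$$
where
$$
\epsilon=\frac{w_i\theta_j\mu_j}{w_jr_j^2}+\frac{w_j\theta_i\mu_i}{w_ir_i^2}.
$$
Because $\theta_j\asymp w_j^2/w^2$, and likewise for $i$, (7) gives $|\epsilon|\lesssim c^{1/4}\min(\omega,\gamma)$.

Keep the scale factors $w_i,w_j$ of time $t$, and let primes denote time $t+1$. The momentum update gives
$$
\begin{gathered}
a'=\beta^2a+\beta(w_ib_1^++w_jb_2^+)+w_iw_je^+,\\
(b_1^-)'=\beta b_1^++w_je^+,\qquad (b_2^-)'=\beta b_2^++w_ie^+,\qquad (e^-)'=e^+ .
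\end{gathered}\tag{11}
$$
Equations (10) and (11) form a closed system for each pair. This defines $\Phi_{t,s}$.

**Step 2: A conserved energy.** Freeze the coefficients at time $t$, and set $\beta=1$ and $\epsilon=0$. Define
$$
p=\frac{w_jb_1+w_ib_2}{w},\qquad q=\frac{w_ib_1-w_jb_2}{w},\qquad\alpha=w_i^2\theta_i+w_j^2\theta_j .
$$
With bars for two-step averages, (10) and (11) give $\Delta e=-w\bar p$ and $e^+=\bar e+w\Delta p/4$, as well as
$$
\Delta b_1=-w_i\theta_i\bar a+w_je^+,\qquad\Delta b_2=-w_j\theta_j\bar a+w_ie^+,\qquad(1-\alpha/4)\Delta a=w_i\bar b_1+w_j\bar b_2 .
$$
Equivalently,
$$
\begin{aligned}
\Delta e&=-w\bar p,\\
(1-w^2/4)\Delta p&=w\bar e-\frac{w_iw_j}{w}\bar a,\\
(1-\alpha/4)\Delta a&=\frac{2w_iw_j}{w}\bar p+\frac{w_i^2-w_j^2}{w}\bar q,\\
\Delta q&=-\frac{w_i^2\theta_i-w_j^2\theta_j}{w}\bar a .
\end{aligned}\tag{12}
$$
The variables interact along the path $e,p,a,q$. To compare the two coefficients on the last edge, put
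$$
G=\log\frac{g_i}{g_j},\qquad L=\log\frac{r_i}{r_j},\qquad\chi=\frac{2\gamma\eta_tg_ig_j}{g_ir_i+g_jr_j}\lesssim\min(\omega_i,\omega_j)^2 .
$$
Using $w_i^2=\gamma\eta_tg_i/r_i$, we obtain
$$
w_i^2\theta_i-w_j^2\theta_j=\chi\sinh G,\qquad w_i^2-w_j^2=\chi(\sinh G-\sinh L).
$$
Let $L^*=h_t(g_i)-h_t(g_j)$ and $\Lambda=1-\sinh L^*/\sinh G$. If $G=0$, then $L=L^*=0$, and we take $\Lambda=1$. Lemma C.2 gives
$$
|\Lambda-1|\lesssim c,\qquad|\Delta\Lambda|\lesssim c\gamma,\qquad\chi\,|\sinh L-\sinh L^*|/w\lesssim\sqrt c\,\gamma .
$$
Replace $w_i^2-w_j^2$ in (12) by $\Lambda\chi\sinh G$. This changes one coefficient by $O(\sqrt c\,\gamma)$. The modified system exactly conserves
$$
2(1-w^2/4)p^2+(1-\alpha/4)a^2+\Lambda q^2+2e^2 .
$$
To see this, multiply its four lines by $2\bar e$, $2\bar p$, $\bar a$ and $\Lambda\bar q$, and add.

**Step 3: Restoring the omitted terms.** Use the coordinates
$$
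v=(x,y)=\frac1{\nu\sqrt{r_ir_j}}\Big(\sqrt{2-w^2/2}\;p,\ \sqrt{1-\alpha/4}\;a,\ \sqrt\Lambda\,q,\ \sqrt2\,e\Big).
$$
The modified frozen map is then an orthogonal matrix $Q_t$. By (12), it satisfies condition (a) of Lemma B.1.

The true map is a product of factors of the form $I+O(\omega+\gamma)$, each within $O(\gamma)$ of its frozen version. It therefore equals $Q_t$ plus the sum of the following corrections, up to an error $O(\gamma\omega+\gamma^2)=O(c\rho)$.

- Friction contributes $-\gamma\operatorname{diag}(1,2,1)$ on $x$.
- The modified coefficient contributes $O(\sqrt c\,\gamma)$ within the $x$ block.
- The term $\epsilon$ contributes $O(c^{1/4}\min(\omega,\gamma))$ from $x$ to $y$.
- Passing to the coordinates of time $t+1$ multiplies $x$ by $I+O(\sqrt c\,\gamma)$, by (6) and the bound on $\Delta\Lambda$.
- Since $y=\sqrt2\,\mathrm d\langle\hat y_i,\hat y_j\rangle/(\omega_i\omega_j\nu^2)$, the same change multiplies $y$ by $e^{-2\rho}$ during warm-up and by $e^{2\rho}$ afterwards.

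The drift of the remaining coefficients in (10) is $O(\gamma\omega)$. After warm-up, $\omega\ge\gamma$. Hence conditions (b) and (c) hold, and Lemma B.1 without forcing gives $|v_t|\lesssim e^{-\rho(t-s)/2}|v_s|$. By (6) and (10), $|v_t|$ is comparable to the norm of the four $(i,j)$ entries of $\mathrm d\Sigma_t$. ∎

## E Proof of Theorem 3.1

From now on $c$ is fixed, so $\rho\asymp\gamma\asymp\kappa^{-1/4}$. Implied constants may depend on $c$ but not on $C_0$. We use two standard facts.

- **Gaussian matrices** (Davidson and Szarek, 2001). For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.
- **Matrix Azuma** (Tropp, 2012, Theorem 7.1, applied to the dilation). If $p\times q$ martingale differences satisfy $\|N_s\|\le b_s$, then $\mathbb P(\|\sum_sN_s\|\ge u)\le(p+q)\exp(-u^2/(8\sum_sb_s^2))$.

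**Step 1: A norm for entrywise multipliers.** Split the range of $\log g$ into intervals of length at most $\rho^2$. This partitions the indices into $\mathcal N\lesssim\sqrt\kappa\log(2\kappa)$ nonempty classes. For an $n\times n$ matrix $A$, let the *strip* $A_I$ consist of the rows in class $I$. Define
$$
\|A\|_\diamond^2=\max\Big\{\sum_I\|A_I\|^2,\ \sum_I\|(A^\top)_I\|^2\Big\}.
$$
Then $\|A\|\le\|A\|_\diamond\le\sqrt{\mathcal N}\|A\|$ and $\|AB\|_\diamond\le\|A\|_\diamond\|B\|_\diamond$. Multiplication by a diagonal matrix costs at most its operator norm. For a $2n\times2n$ matrix, we sum this norm over the four blocks.

Suppose $|\varphi(g,g')|\le1$ and the derivatives of $\varphi$ in $\log g$ and $\log g'$ are at most $\rho^{-2}$ in absolute value. For $i$ in a class with interval $[u_0,u_1]$,
$$
\varphi(g_i,g_j)=\varphi(e^{u_0},g_j)+\int_{u_0}^{u_1}\mathbf 1\{u\le\log g_i\}\,\frac{\partial}{\partial u}\varphi(e^u,g_j)\,du .
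$$
The first term and each integrand act by diagonal multiplications. So entrywise multiplication by $\varphi$ at most doubles the operator norm of each strip. The same holds for transposes, and hence for $\|\cdot\|_\diamond$.

**Step 2: The linear part.** The derivative in $\log g$ of the reference entries starts at zero. It satisfies the linearized recursion for the pair $(g,g)$ with forcing $O(1)$. By Proposition 3.4, it is $O(1/\rho)$.

The one-step matrix $\Phi_{t+1,t}$ is a function, with bounded derivatives, of the reference entries, the two frequencies and $\theta_i$. Its derivatives in $\log g$ and $\log g'$ are therefore $O(1/\rho)$. By the product rule, those of $\Phi_{t,s}$ are
$$
O\big(\rho^{-1}(t-s)e^{-\rho(t-s)/2}\big)=O\big(\rho^{-2}e^{-\rho(t-s)/4}\big).
$$
By Step 1, $\Phi_{t,s}$ acts with norm $O(e^{-\rho(t-s)/4})$, both on each strip and in $\|\cdot\|_\diamond$.

**Step 3: The nonlinear remainder.** Let $\Sigma=\Sigma_t^\circ+\mathcal E$, with $\|\mathcal E\|_\diamond$ below a small constant. Write the upper-left blocks of $\Sigma_t^\circ$ and $\Sigma$ as $D^2$ and $A=D(I+B)D$, with $D$ diagonal. Write $F(A)=D^{-1}(I+P)$.

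The matrix $\Gamma^{-1}F(A)$ is symmetric. Hence $P=\Theta\circ(P+P^\top)$, where $\circ$ is the entrywise product and $\Theta_{ij}=g_ir_i/(g_ir_i+g_jr_j)$. Combining this with $F(A)^\top AF(A)=I$ gives
$$
P=-\Theta\circ\big(B+P^\top B+BP+P^\top(I+B)P\big).
$$
By Steps 1 and 2, multiplication by $\Theta$ is bounded in $\|\cdot\|_\diamond$. The matrix $P$ depends continuously on $B$ and vanishes at $B=0$. A continuity argument along the segment from $0$ to $B$ therefore gives
$$
\|P\|_\diamond\lesssim\|B\|_\diamond,\qquad\|P+\Theta\circ B\|_\diamond\lesssim\|B\|_\diamond^2 .
$$
All reference factors in $\mathcal G_t$ have bounded diagonal blocks. Expanding the product yields
$$
\|\mathcal G_t(\Sigma^\circ_t+\mathcal E)-\Sigma^\circ_{t+1}-\Phi_{t+1,t}\mathcal E\|_\diamond\lesssim\|\mathcal E\|_\diamond^2 . \tag{13}
$$

**Step 4: Fluctuations.** Put $\mathcal E_t=\Sigma_t-\Sigma_t^\circ$. Let $\tau$ be the first time that $\|\mathcal E_t\|_\diamond>c_3\rho$, where $c_3$ is a small constant. For $1\le s\le\tau$, the matrix $\widetilde S_s=S_{s-1}U_{s-1}(\Sigma_{s-1})$ is determined by the past and has norm $O(1)$. Its second block gives $\gamma\|X_s\|\lesssim\nu_s$. Assumption 2.2 then gives $\gamma\|E_s\|/\nu_s\lesssim1/(C_0\kappa)$.

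Let $b=\sqrt{(n+\ell)/m}$. By the Gaussian bound, with probability at least $1-\delta/3$,
$$
\|\Xi_s^\top\Xi_s-I\|\lesssim b\quad(0\le s\le K),\qquad\|\Xi_s^\top\widetilde S_s\|\lesssim b\quad(1\le s\le\min(K,\tau)).
$$
On this event, (4) gives $\Sigma_s=\mathcal G_{s-1}(\Sigma_{s-1})+N_s+N_s'$, where
$$
N_s=\sqrt{1-\beta^2}\,\big([\Xi_s,0]^\top\widetilde S_s+\widetilde S_s^\top[\Xi_s,0]\big),\qquad\|N_s'\|\lesssim\gamma b+\frac1{C_0\kappa}.
$$

Replace $N_s$ by zero if $s>\tau$ or if the bound on $\Xi_s^\top\widetilde S_s$ fails. This truncation is symmetric under $\Xi_s\mapsto-\Xi_s$, so it produces martingale differences of norm $O(\sqrt\gamma\,b)$. The maps $\Phi_{t,s}$ are deterministic. Apply matrix Azuma to each strip of $\sum_{s\le t}\Phi_{t,s}N_s$, for each $t\le K$. By Step 2, with probability at least $1-\delta/3$, all these strips have norm $O(b\sqrt\ell)$.

At time zero, $\gamma\|\Omega_0^{-1}\|\lesssim\kappa^{1/4}$ and $\|X_0\|/\nu_0\le1/(C_0\kappa)$. Thus $\|S_0-[\Xi_0,0]\|\lesssim\kappa^{-3/4}/C_0$, and $\|\mathcal E_0\|\lesssim b+\kappa^{-3/4}/C_0$.

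Unroll the recursion, using Step 2 and (13). For $t\le\min(K,\tau)$,
$$
\|\mathcal E_t\|_\diamond\lesssim\sqrt{\mathcal N}\Big(b\sqrt\ell+\frac{\kappa^{-3/4}}{C_0}\Big)+\frac{(c_3\rho)^2}{\rho}\lesssim\big(C_0^{-1/2}+c_3^2\big)\rho .
$$
The last inequality uses $m\ge C_0\kappa n\ell^3$ and $\mathcal N\lesssim\sqrt\kappa\log(2\kappa)$. Choose $c_3$ small and then $C_0$ large. The bound is then below $c_3\rho$, so $\tau>K$.

**Step 5: Conclusions.** For $t\le K$, the upper-left block of $\Sigma_t$ lies between $I/2$ and $2I$. This is the claim about $M_t^\top M_t$. Also $\|S_t\|\lesssim1$, so $\|X_t\|\lesssim\nu_t/\gamma$ and $f(W_t)\lesssim\sqrt\kappa\,n\nu_t^2$.

For the average, (3) gives
$$
(\overline W_t-W_\star)\Gamma=\beta^{t+1}X_0+Z_t-\sum_{u\le t}\beta^{t-u}\gamma(s_u\Xi_u+E_u).
$$
We have $\nu_u\le e^{c\gamma(t-u)}\nu_t$. So the Gaussian sum has independent entries of variance $O(\nu_t^2/m)$. Its norm is $O(\nu_t)$ for all $t\le K$ with probability at least $1-\delta/3$. The residual sum is $O(\nu_t/(\gamma\kappa))=O(\nu_t)$, and the first two terms are also $O(\nu_t)$. Hence $f(\overline W_t)\lesssim n\nu_t^2$. Finally, (2) follows from the definitions of $t_{\mathrm w}$ and $\nu_t$. ∎

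## F Proof of Corollary 3.2

Let $\widehat C_t$ be the sample second-moment matrix of $H^{-1/2}x$ over batch $t$. Let $\sigma_t^2$ be the variance of the label noise at that step. Conditioning on the inputs gives
$$
\widehat G_tH^{-1/2}=X_t\widehat C_t+\sigma_t\sqrt{m/B_t}\;\Xi_t\widehat C_t^{1/2},
$$
with $\Xi_t$ as in Assumption 2.2. By construction, $\sigma_t\sqrt{m/B_t}=s_t(1+O(1/B_{\min}))$.

With probability at least $1-\delta$, for all $t\le K$ we have $\|\Xi_t\|\le2$ and $\|\widehat C_t-I\|\lesssim\sqrt{(n+\ell)/B_{\min}}$. For large $C_1$, the residual bound of Assumption 2.2 then holds. Apply Theorem 3.1 to the process in which $E_t$ is replaced by zero whenever it violates that bound. The two processes agree on the event above, which proves the risk bound.

Since $\nu_K\le R\le\nu_0/\kappa$ and $\gamma t_{\mathrm w}\lesssim\log(2\kappa)$,
$$
\sum_{t\le K}\frac{\sigma^2m}{s_t^2}\lesssim\sigma^2m\Big(\frac{\gamma t_{\mathrm w}}{\nu_0^2}+\frac{\gamma}{\rho\nu_K^2}\Big)\lesssim\frac{\sigma^2m}{\nu_K^2}=O\Big(\frac{\sigma^2mn}{\varepsilon}\Big).
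$$
The minimum batch size and the rounding add $O(KB_{\min})$ samples. ∎

## G Proof of Theorem 3.3

**The instance.** Let $\lambda_0,\dots,\lambda_K$ be the extremal points of the degree-$K$ Chebyshev polynomial on $[1/\kappa,1]$. Let $l_a$ be their Lagrange polynomials. The numbers $l_a(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives
$$
\Lambda:=\sum_a|l_a(0)|=\cosh\Big(K\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\cosh\frac{2K}{\sqrt\kappa-1}\le\cosh1 .
$$
Put $p_a=|l_a(0)|/\Lambda$. Every polynomial $r$ of degree at most $K$ with $r(0)=1$ satisfies
$$
\sum_ap_a|r(\lambda_a)|\ge1/\cosh1 . \tag{14}
$$
Let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_K,1,\dots,1)$, and fix a unit vector $u\in\mathbb R^m$. Let column $a$ of $W_\star$ be $\sqrt{p_a/\lambda_a}\,u$ for $0\le a\le K$, and let the other columns be zero. Then $f(0)=1/2$.

**The reachable set.** We claim that in all three cases
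$$
\widehat W-W_\star=-W_\star r(H)+\sum_{k=1}^{2K+1}N_kD_k . \tag{15}
$$
Here $r$ is as in (14), the $N_k$ are independent standard Gaussian matrices, and the $D_k$ are diagonal. Both $r$ and the $D_k$ may depend on all the randomness.

In case 1, each query applies $H$ once and introduces one Gaussian matrix, so (15) follows by induction. In case 3, every momentum matrix has the form $uv^\top$. Its polar factor is a scalar multiple of itself, so Muon is a span method on this instance.

In case 2, reveal $T$ only on the span $\mathcal L$ of the native queries and gradients so far. Given the history, $T$ is a uniformly random isometry from $\mathcal L^\perp$ onto $T(\mathcal L)^\perp$. The native version of the next query is thus an element of $\mathcal L$ plus a multiple of a uniform unit vector in $\mathcal L^\perp$. Generate that vector by projecting a fresh Gaussian matrix onto $\mathcal L^\perp$ and normalizing. Each of the $K$ queries and the output then adds one Gaussian matrix to the span. The oracle adds $K$ more. This proves (15).

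**The error.** Let $\varrho_a$ be the distance from $u$ to the span of the $a$-th columns of $N_1,\dots,N_{2K+1}$. Then $\varrho_a^2$ has the $\operatorname{Beta}\big(\frac{m-2K-1}2,\frac{2K+1}2\big)$ distribution, so
$$
\mathbb E\varrho_a^{-2}=\frac{m-2}{m-2K-3}\le2 .
$$
By (15), the Cauchy–Schwarz inequality and (14),
$$
2f(\widehat W)\ge\sum_ap_a\varrho_a^2\,r(\lambda_a)^2\ge\frac{1}{\cosh^2(1)\sum_ap_a\varrho_a^{-2}} .
$$
Jensen's inequality gives $\mathbb Ef(\widehat W)\ge f(0)/(2\cosh^2 1)\ge f(0)/5$. ∎
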